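# Sharp Rates for Local Topology Inference from the Transient of a Robotic Formation

Claude

*Autonomous unpublished manuscript*

**Abstract.** An observer watches part of a robotic formation and tries to recover the interaction weights of those robots whose neighbors are all visible. For first-order linear formation control with Gaussian observation noise, Li, He, Cai and Guan stated an error of $O(1/T)$ from $T$ transient observations. We show that no estimator is consistent on every fixed network, so any such rate needs an excitation hypothesis. We then determine the optimal error under such a hypothesis, when the noise level is known and the number of visible robots is bounded. Fix the noise level, the confidence and a bound on the initial deviation, and require the centered Gram matrix of the visible relative positions to be at least a small fixed multiple of $T$. If the self-weights are bounded away from zero, the minimax error over networks of at most $n$ robots, for $n$ above an absolute constant, has order $\min\{n,\sqrt T\}/T^{3/2}$. This is $T^{-3/2}$ for bounded $n$, and it is $O(1/T)$ however many robots are hidden. Without the bound on the self-weights, the order is $T^{-1/2}$. Both rates follow from finite-sample bounds that also cover shorter transients and that match above an explicit signal-to-noise threshold.

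## I. Introduction

In a mobile robotic network (MRN) under formation control, each robot steers by the positions of a few neighbors. The weights it gives them decide how the formation converges and which robots matter most. An outside observer who wants these weights sees only nearby robots, does not know the formation input, and measures positions with noise.

Li, He, Cai and Guan [1] formulated this local inference problem. They removed the influence of hidden robots by a range-shrink strategy, which infers only the rows of the topology matrix whose in-neighbors are all visible. Their main result [1, Theorem 4] assumes a known interaction range. It states that ordinary least squares (OLS) on $k_s$ transient observations has error $O(1/k_s)$ with high probability.

The proof in [1] passes from $\|XX^\top\|=O(k_s^3)$ to $XX^\top\succeq\beta k_s^3I$ for the regressor matrix $X$. This step fails, because the common motion of the formation excites only the direction $\mathbf 1$. The weights are visible only through the transient. The attainable accuracy must therefore depend on the size, duration and speed of that transient.

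This paper determines that dependence in the observation model of [1], with no process noise and no injected input. It makes three contributions.

- We prove that a fixed network cannot be distinguished with certainty from nearby networks, even from infinitely many observations. Hence [1, Theorem 4] does not hold without a further hypothesis, for OLS or for any other estimator.
- We design a bias-compensated estimator that selects its own averaging window, and prove a finite-sample bound for every network whose excitation exceeds a noise threshold. Under the cubic Gram inequality used in [1], its error at fixed confidence is $O(k_s^{-3/2})$. If the self-weights are bounded below, and the network size and initial deviation are bounded, linear growth of the Gram matrix already gives this rate.
- We prove a lower bound for all estimators. For a bounded number of visible robots, and in the parameter range of Corollary 1, it matches the upper bound in the horizon, the transient duration, the network size, the noise level and the confidence. No logarithmic factor is lost.

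The upper bound rests on a speed limit for consensus trajectories (Theorem 2), which requires neither symmetry nor a spectral gap.

Section II reviews earlier work, and Section III sets up the model. Section IV studies the information carried by the steady pattern and the transient. Section V gives the estimator and the two bounds, and Section VI concludes. The theorems are proved in the Appendix.

## II. Related Work

*Topology inference.* The model and the range-shrink strategy are those of [1]. Most other guarantees use process noise as a permanent source of excitation. In that setting, Li, He, Chen and Guan [2] subtract the observation noise covariance from the Gram matrix. They report rates $T^{-1/2}$ for stable networks and $\sqrt{\log T/T}$ for marginally stable ones. Noise-driven networks with hidden nodes are treated in [3], [4]. A consistency statement without process noise appears in [5, Theorem 1]. Its proof inverts a limiting covariance matrix that has rank at most one when the state converges.

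*Identification from a noisy deterministic trajectory.* Integrating the dynamics over a moving window [6] and compensating the noise bias [7] are classical devices, and our estimator combines them. Its window selection is in the spirit of Lepski's method [8]. Dattner and Klaassen [9] prove $\sqrt T$-consistency of integral estimators for a fixed differential equation sampled ever more densely. Rescaling by the sampling period turns their rate into $T^{-3/2}$, so that exponent is known for a single densely sampled system. Our bounds hold uniformly over networks with unknown time scales and any number of hidden robots.

*Oscillations of Markov chains.* Dmitriev and Dynkin [10] showed that the eigenvalues of an $n$-state stochastic matrix lie in a sector determined by $n$. Cycle decompositions are a known route to sector inequalities for the stationary quadratic form [11], [12]. Consecutive powers of a lazy chain differ by $O(k^{-1/2})$ [13], and first-passage probabilities at time $k$ are at most $n/k$ [14]. We apply the cycle argument to a restarted chain and combine it with the Crouzeix–Palencia theorem [15]. This controls the trajectory of a single robot far from stationarity.

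To our knowledge, the minimax error for the problem of [1], and its dependence on the number of hidden robots, had not been determined.

## III. Preliminaries and Problem Formulation

The robots form the set $\mathcal V=\{1,\dots,n\}$. Robot $i$ *listens to* robot $j$ if $w_{ij}>0$. As in [1], we treat one spatial coordinate.

We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $b_i$ for the $i$th unit vector. For a sequence $x$, put $\Delta x_k=x_{k+1}-x_k$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. Numbered constants stay fixed.

### A. Formation Control

The positions evolve by
$$z_{k+1}=Wz_k+u,\qquad W=I-\varepsilon_TL. \tag{1}$$
Here $L$ is the graph Laplacian, $\varepsilon_T$ is the control period, $W$ is row-stochastic, and $u$ is an unknown constant input.

**Assumption 1 (Stability).** The matrix $W$ has $1$ as a simple eigenvalue, and its other eigenvalues lie in the open unit disk.

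Let $\pi$ be the stationary distribution of $W$. The inputs in [1] have the form $(I-W)h+c_0b_n$, where $h$ is the shape and robot $n$ is the leader. When $\pi_n>0$, every vector has this form, so we allow any $u$.

Put $c=\pi^\top u$, and let $s$ solve $(I-W)s=u-c\mathbf 1$ with $\pi^\top s=\pi^\top z_0$. Then
$$z_k=ck\mathbf 1+s+e_k,\qquad e_k=W^ke_0,\qquad \pi^\top e_0=0. \tag{2}$$
The pair $(c,s)$ is the *steady pattern*. The *transient* $e_k$ decays geometrically.

Throughout, $B>0$ and $\theta\in[0,\frac12]$ are numbers such that
$$\|e_0\|_\infty\le B,\qquad w_{ii}\ge\theta\quad(i\in\mathcal V). \tag{3}$$
It follows that $\|e_k\|_\infty\le B$ for all $k$. The second inequality means $\varepsilon_T\le(1-\theta)/\max_iL_{ii}$. The value $\theta=0$ imposes no restriction.

### B. Observation and Interaction Constraints

The observer sees a fixed set $\mathcal V_F$ of $n_f\ge2$ robots:
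$$\tilde z^F_k=z^F_k+\omega_k,\qquad k=0,\dots,T.$$
The $\omega_k$ are independent $N(0,\sigma^2I)$ vectors, $\sigma>0$ is known, and $T\ge2$.

**Assumption 2 (Shrunken range).** A nonempty set $\mathcal V_H\subseteq\mathcal V_F$ is known such that $w_{ij}=0$ whenever $i\in\mathcal V_H$ and $j\notin\mathcal V_F$.

This is what a known interaction range provides in [1]. Geometry plays no other role here.

### C. Problem of Interest

The target is $W_{HF}=[w_{ij}]_{i\in\mathcal V_H,\,j\in\mathcal V_F}$. Let $E$ be the selection matrix with $Ez^F=z^H$, and let the columns of $U$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^{n_f}$. Since $(W_{HF}-E)\mathbf 1=0$, there is a unique $\Theta$ with
$$W_{HF}=E+\Theta U^\top,\qquad \Delta z^H_k=\Theta U^\top z^F_k+u^H. \tag{4}$$

**Definition 1 (Excitation and duration).** Let $x_k=U^\top z_k^F$, and let $\bar x$ be the mean of $x_0,\dots,x_{T-1}$. The *excitation* and the *effective duration* are
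$$\lambda=\lambda_{\min}\Big(\sum_{k=0}^{T-1}(x_k-\bar x)(x_k-\bar x)^\top\Big),\qquad \tau=\frac{\lambda}{B^2}. \tag{5}$$

By (2), replacing $z^F_k$ with $e^F_k$ leaves $\lambda$ unchanged. In particular, $\tau\le n_fT$. For $\tau>0$, our rates involve the quantities
$$\Lambda=\log\Big(1+\frac{\min\{n^2,T\}}{\tau}\Big),\qquad
\rho=\begin{cases}\min\{1,\sqrt{\Lambda/\tau}\},&\theta>0,\\[2pt] 1,&\theta=0.\end{cases} \tag{6}$$

## IV. Information in the Steady Pattern and the Transient

We first show that a longer observation cannot replace a richer transient. We then bound the speed of the transient.

### A. Limit of Observing a Fixed Network

**Theorem 1 (No consistent estimator).** *Fix a network satisfying Assumptions 1 and 2, with $w_{ij}>0$ for some $i\in\mathcal V_H$ and $j\ne i$. Then $\lambda$ stays bounded as $T\to\infty$.*

*Moreover, for every small $\epsilon>0$ there is a second network satisfying both assumptions, with the same links and steady pattern, such that $\|W'_{HF}-W_{HF}\|=\sqrt2\,\epsilon$ and the two laws of $(\tilde z^F_k)_{k\ge0}$ are mutually absolutely continuous. No sequence of estimators converges in probability to the true local topology under both.*

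*Proof.* See Appendix A. ∎

Theorem 1 applies however $k_s$ is chosen, and even if $c$ and $s$ are revealed. A decaying rate must therefore be read as a finite-sample statement, uniform over networks whose excitation grows with the horizon.

### B. Speed of the Transient

**Theorem 2 (Speed limit).** *Let $W$ be an $n\times n$ row-stochastic matrix, let $e_k=W^ke_0$, and suppose (3) holds with $\theta>0$. For every robot $i$ and every integer $K\ge1$,*
$$\sum_{k=K}^{2K-1}|\Delta e^i_k|^2\le\frac{576B^2}{\theta^2}\min\Big\{1,\frac{n^2}{K}\Big\}. \tag{7}$$

*Proof.* See Appendix B. ∎

Around time $K$, the root-mean-square speed of a robot relative to the formation is thus $O(B\min\{n,\sqrt K\}/K)$. A long transient is necessarily slow, so it survives averaging over long windows.

## V. Estimator Design and Performance Analysis

Assumptions 1 and 2 are in force throughout this section.

### A. Local Topology Inference with an Adaptive Window

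Averaging (4) over $m$ steps gives the exact relation
$$\frac{z^H_{k+m}-z^H_k}{m}=\Theta U^\top\Big(\frac1m\sum_{t=k}^{k+m-1}z^F_t\Big)+u^H,\qquad 0\le k\le T-m. \tag{8}$$
Centering over $k$ removes $u^H$, so the input need not be estimated.

Let $P^0_m$ and $Q^0_m$ have rows indexed by $0,\dots,T$ and columns indexed by $k=0,\dots,T-m$. Their $k$th columns are $\frac1m\sum_{t=k}^{k+m-1}b_t$ and $\frac1m(b_{k+m}-b_k)$, respectively. Let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp\subset\mathbb R^{T-m+1}$. With $\tilde Z=[\tilde z^F_0,\dots,\tilde z^F_T]$, put
$$P_m=P_m^0\Pi,\qquad Q_m=Q_m^0\Pi,\qquad X_m=U^\top\tilde ZP_m,\qquad Y_m=E\tilde ZQ_m.$$

> **Algorithm 1 (Adaptive-window estimator).**
>
> 1. For each power of two $m\le T$, compute
> $$\hat G_m=X_mX_m^\top-\sigma^2\operatorname{tr}(P_mP_m^\top)I,\qquad \hat\Sigma_m=Y_mX_m^\top-\sigma^2\operatorname{tr}(Q_mP_m^\top)EU.$$
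> 2. Put $\hat\lambda_m=\lambda_{\min}(\hat G_m)$ and $\hat\Theta_m=\hat\Sigma_m\hat G_m^{\dagger}$, where $\dagger$ denotes the pseudoinverse.
> 3. Call $m$ *admissible* if $\hat\lambda_m\ge\hat\lambda_1/5$ and $m\|\hat\Theta_m\|\le1$. Let $\hat m$ be the largest admissible value, or $1$ if there is none.
> 4. Return $\hat W_{HF}=E+\hat\Theta_{\hat m}U^\top$.

The algorithm uses none of $n,\theta,B,\lambda,c,s$. The case $m=1$ is a centered version of the estimator in [2].

Let $X_m^\circ$ be the noise-free value of $X_m$. Put $G_m=X_m^\circ X_m^{\circ\top}$ and $\lambda_m=\lambda_{\min}(G_m)$, so that $\lambda_1=\lambda$.

**Lemma 1 (Usable windows).** *Suppose $\lambda>0$. There are $C$ and $\kappa_1\in(0,1)$, depending only on $n_f$ and $\theta$, such that $\|\Theta\|\le C\rho$ and every integer $1\le m\le\kappa_1/\rho$ satisfies*
$$m\le T,\qquad \lambda_m\ge\lambda/4,\qquad m\|\Theta\|\le1/2.$$

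*Proof.* See Appendix C. ∎

### B. Convergence of the Estimator

**Theorem 3 (Finite-sample error).** *There is a constant $C_1$, depending only on $n_f$ and $\theta$, with the following property. Let $0<\delta\le1/20$, and suppose*
$$\lambda\ge C_1\sigma^2\Big(\sqrt{T\log(T/\delta)}+\log(T/\delta)\Big). \tag{9}$$
*Then, with probability at least $1-\delta$,*
$$\|\hat W_{HF}-W_{HF}\|\le C_1\,\rho\,\sigma\sqrt{\frac{\log(1/\delta)}{\lambda}}\,\Big(1+\sigma\sqrt{\frac{T\rho}{\lambda}}\Big). \tag{10}$$

*Proof.* See Appendix D. ∎

The factor $\sigma/\sqrt\lambda$ is the usual regression error. The factor $\rho$ is the gain from averaging, and it can be as small as order $1/T$.

**Remark 1 (Comparison with [1, Theorem 4]).** For noise-free, exactly filtered data, the Gram inequality used in [1] gives
$$\sum_{k<k_s}\xi_k^2\ge\beta k_s^3,\qquad \xi_k=v^\top e_k^F,$$
for every unit vector $v\perp\mathbf 1$. Assume this. Assume also, as in [1], that $\|e_k\|_1\le\epsilon$ for $k\ge k_s$, and take $T=2k_s$. For every real $\mu$,
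$$\sum_{k<2k_s}(\xi_k-\mu)^2\ge\frac12\sum_{k<k_s}(\xi_k-\xi_{k+k_s})^2\ge\frac{\beta k_s^3}{4}-\frac{k_s\epsilon^2}{2}.$$
The right side is therefore a lower bound on $\lambda$. For fixed $\beta,\epsilon,\sigma,n_f$ and large $k_s$, Theorem 3 with $\theta=0$ gives the error
$$O\big(k_s^{-3/2}\sqrt{\log(1/\delta)}\big),\qquad e^{-k_s}\le\delta\le1/20.$$
This recovers $O(1/k_s)$ at exponentially small $\delta$, and improves it by a factor $\sqrt{k_s}$ at fixed $\delta$. When $\theta>0$, the bound gains the further factor $\rho$.

### C. Accuracy Limit

**Theorem 4 (Lower bound).** *There are absolute constants $n_0$ and $\kappa_0>0$ with the following property. Let $n\ge n_0$, $1\le\tau\le\kappa_0T$, $\theta\in[0,\frac12]$, $B>0$ and $0<\delta\le1/20$, and define $\rho$ by (6).*

*There are two networks of at most $n$ robots, with $n_f=2$ and the same steady pattern, that satisfy Assumptions 1 and 2, condition (3), and $\lambda\ge B^2\tau$. For any estimator $\check W$, even one using all of $(\tilde z_k^F)_{k\ge0}$, one of the two networks has*
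$$\Pr\Big\{\|\check W-W_{HF}\|\ge\kappa_0\,\rho\min\Big\{1,\frac\sigma B\sqrt{\frac{\log(1/\delta)}{\tau}}\Big\}\Big\}>\delta. \tag{11}$$

*Proof.* See Appendix E. ∎

To combine the two bounds, fix $\bar n\ge2$. Consider all networks with at most $n$ robots, at most $\bar n$ of them visible, that satisfy (3) and $\lambda\ge B^2\tau$. Let $\epsilon^*$ be the infimum of the errors that an estimator can guarantee on this class with probability at least $1-\delta$.

**Corollary 1 (Minimax error).** *Let $n\ge n_0$, $1\le\tau\le\kappa_0T$ and $0<\delta\le1/20$.*

*(i) If $B^2\tau\ge C\sigma^2\big(T\rho+\sqrt{T\log(T/\delta)}+\log(T/\delta)\big)$, then*
$$\epsilon^*\asymp\frac{\sigma\rho}{B}\sqrt{\frac{\log(1/\delta)}{\tau}}.$$
*Here $C$ and the implied constants depend only on $\bar n$ and $\theta$.*

*(ii) Fix $\bar n,\theta,B,\sigma,\delta$ and $\gamma\in(0,\kappa_0]$, and take $\tau=\gamma T$. For large $T$, uniformly in $n\ge n_0$,*
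$$\epsilon^*\asymp\frac{\min\{n,\sqrt T\}}{T^{3/2}}\quad\text{if }\theta>0,\qquad\qquad \epsilon^*\asymp\frac1{\sqrt T}\quad\text{if }\theta=0.$$

*Algorithm 1 attains these orders.*

*Proof.* For fixed $B$, the bound (10) is nonincreasing in $\lambda$ and nondecreasing in $n$. It therefore holds on the whole class with $\lambda$ replaced by $B^2\tau$. In both parts, (9) holds, the last factor in (10) is bounded, and the minimum in (11) equals its second entry. In (ii) with $\theta>0$, we have $\Lambda\asymp\min\{n^2,T\}/T$, so $\rho\asymp\min\{n,\sqrt T\}/T$. ∎

Table I lists the regimes of part (ii). The rate $1/T$ of [1] is the exact answer in the third row.

**Table I. Minimax error in the setting of Corollary 1(ii)**

| Self-weights | Number of robots | Minimax error |
|---|---|---|
| bounded below | bounded | $T^{-3/2}$ |
| bounded below | $n\le\sqrt T$ | $nT^{-3/2}$ |
| bounded below | $n\ge\sqrt T$ | $T^{-1}$ |
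| unrestricted | any $n\ge n_0$ | $T^{-1/2}$ |

### D. Discussion

**Remark 2 (Long transients).** Fix $L$, $e_0$ and a physical observation time $t_*$, and let $\varepsilon_T=t_*/T$. The matrix in (5), divided by $T$, converges to the covariance of $U^\top(e^{-tL}e_0)^F$ for $t$ uniform on $[0,t_*]$. Thus $\tau\asymp T$ unless some nontrivial combination of the visible relative positions is constant.

In general, when $\theta>0$, a long transient forces small weights, since $\|W_{HF}-E\|\le C\rho$ by Lemma 1. The fast rates partly reflect this scale. Relative to it, the error in Corollary 1(i) has order $\sigma\sqrt{\log(1/\delta)}/(B\sqrt\tau)$.

**Remark 3 (OLS does not attain these rates).** Let $c=0$, let $s$ be known, and fix $B$, $\sigma$ and $n_f$. The regressor matrix $X$ of [1] then has columns $e^F_k+\omega_k$, and
$$(\hat W_{\rm OLS}-W_{HF})XX^\top=\sum_{k<T}(\omega^H_{k+1}-W_{HF}\omega_k)(e^F_k+\omega_k)^\top.$$
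The right side has mean $-T\sigma^2W_{HF}$. Its entries have variance $O(T)$, because nonadjacent summands are independent. Also $\|W_{HF}\|\ge n_f^{-1/2}$, and $\|XX^\top\|=O(T)$ with probability tending to one. The OLS error therefore stays bounded away from zero, even when $\tau\asymp T$.

## VI. Conclusion

Passive local topology inference is limited by the transient, and no estimator is consistent on every fixed network. For a known noise level, a bounded number of visible robots and the parameter range of Corollary 1, we found the minimax error and one estimator that attains it. With self-weights bounded below and a transient of duration proportional to $T$, the error has order $\min\{n,\sqrt T\}/T^{3/2}$. The sharp dependence on $n_f$ and $\theta$, and the error below the signal-to-noise threshold, remain open.

## Appendix

### A. Proof of Theorem 1

Geometric decay gives $\lambda\le\sum_{k\ge0}\|e_k^F\|^2<\infty$.

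For $0<\epsilon<w_{ij}$, put $W'=W+\epsilon b_i(b_i-b_j)^\top$. This matrix is stochastic, has the same links between distinct robots, and satisfies Assumption 2. By continuity of eigenvalues, it satisfies Assumption 1 for small $\epsilon$. Let $\pi'$ be its stationary distribution, and choose
$$u'=(I-W')s+c\mathbf 1,\qquad z_0'=s+e_0-(\pi'^\top e_0)\mathbf 1.$$
The new network has steady pattern $(c,s)$. Hence $z_k-z_k'=e_k-e_k'$ is square summable.

Two products of Gaussian laws with a common variance are mutually absolutely continuous when the difference of their means is square summable [16]. Convergence in probability is preserved under an absolutely continuous change of measure. Estimators that converge to $W_{HF}$ under the first law therefore also converge to $W_{HF}\ne W'_{HF}$ under the second. ∎

### B. Proof of Theorem 2

We use the Crouzeix–Palencia theorem [15]. It states that, for an operator $A$ on a finite-dimensional complex Hilbert space and any polynomial $q$,
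$$\|q(A)\|\le(1+\sqrt2)\sup\{|q(\zeta)|:\zeta=\langle Af,f\rangle,\ \|f\|=1\}.$$
The set of such $\zeta$ is the numerical range of $A$.

*Part 1: A circulation attached to robot $i$.* Put $r=1-\frac1{2K}$, so that $r\ge r^K\ge\frac12$. Define the probability vector
$$\nu^\top=(1-r)\sum_{t\ge0}r^tb_i^\top W^t=(1-r)b_i^\top+r\nu^\top W. \tag{12}$$
Robots in the support of $\nu$ listen only to robots in that support. We discard the others, so that $\nu>0$. Let $\langle f,g\rangle_\nu=\sum_j\nu_jf_j\bar g_j$, $A=rW$ and $\alpha=\theta/2$.

Add a vertex $\partial$. Place flow $r\nu_jw_{jl}$ on each edge $j\to l$, flow $(1-r)\nu_j$ on $j\to\partial$, and flow $1-r$ on $\partial\to i$. By (12), inflow equals outflow at every vertex, and both equal $\nu_j$ at robot $j$.

The loop at $j$ carries at least $\alpha\nu_j$. Remove this amount from each loop. What remains is a nonnegative circulation, and hence a sum of constant flows around simple directed cycles $\mathcal C$, loops included. Each cycle has length at most $n+1$. Writing its flow as $(1-\alpha)a_{\mathcal C}$, we have $\sum_{\mathcal C\ni j}a_{\mathcal C}=\nu_j$ for every robot $j$.

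*Part 2: The numerical range.* Extend a complex vector $f$ by $f_\partial=0$. Let $f_{\mathcal C}$ be its restriction to $\mathcal C$, and let $S_{\mathcal C}$ be the cyclic shift on $\mathcal C$. Then
$$\|f\|_\nu^2=\sum_{\mathcal C}a_{\mathcal C}\|f_{\mathcal C}\|^2,\qquad
\langle Af,f\rangle_\nu=\sum_{\mathcal C}a_{\mathcal C}\big\langle(\alpha I+(1-\alpha)S_{\mathcal C})f_{\mathcal C},f_{\mathcal C}\big\rangle.$$
Each shift is unitarily diagonalizable. So the numerical range of $A$ lies in the convex hull of the points $\zeta=\alpha+(1-\alpha)\chi$, where $\chi$ is a root of unity of order at most $n+1$. These points satisfy
$$1-|\zeta|^2=\alpha|1-\chi|\,|1-\zeta|,\qquad |1-\chi|\ge|1-\zeta|.$$
If $\chi\ne1$, then also $|1-\chi|\ge2\sin\frac{\pi}{n+1}\ge\frac2n$. Using $1-|\zeta|\ge\frac12(1-|\zeta|^2)$, we obtain
$$|\zeta|^2+\alpha|1-\zeta|^2\le1,\qquad |\zeta|+\frac\alpha n|1-\zeta|\le1.$$
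Both constraints are convex, so they hold on the whole numerical range. Since $x^K(1-x)\le1/K$ on $[0,1]$, they imply
$$|\zeta^K(1-\zeta)|^2\le\min\Big\{\frac1{\alpha K},\frac{n^2}{\alpha^2K^2}\Big\}\le\mu^2,\qquad \mu^2:=\frac1{\alpha^2K}\min\Big\{1,\frac{n^2}K\Big\}.$$
Consequently $\|A^K(I-A)\|_\nu\le(1+\sqrt2)\mu$.

*Part 3: Return to the trajectory.* We have
$$W^K(I-W)=r^{-K}A^K(I-A)-(1-r)W^{K+1}.$$
Apply this to $e_0$. Since $\|e_k\|_\nu\le B$ and $\mu\ge1/K$, we get $\|\Delta e_K\|_\nu\le6\mu B$. Jensen's inequality and (12) now give
$$\sum_{t<K}|\Delta e^i_{K+t}|^2\le\sum_{t<K}\sum_j(W^t)_{ij}|\Delta e_K^j|^2\le\frac{r^{-K}}{1-r}\|\Delta e_K\|_\nu^2\le144K\mu^2B^2.$$
This is (7). ∎

### C. Proof of Lemma 1

We always have $\|\Theta\|\le\|W_{HF}-E\|_F\le\sqrt{2n_f}$. If $\rho=1$ or $\tau<16n_f$, then $\rho$ is bounded below in terms of $n_f$. In that case $\|\Theta\|\le C\rho$, and the range of $m$ is empty for small $\kappa_1$.

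So assume $\theta>0$, $\rho^2=\Lambda/\tau$ and $\tau\ge16n_f$. Put $K=\lfloor\tau/(16n_f)\rfloor$. Then $\tau/(32n_f)\le K\le T/16$.

*Part 1: Total squared speed.* Apply Theorem 2 to the blocks $[2^jK,2^{j+1}K)$ with $2^jK<T$. On these blocks, replacing $n^2$ by $\min\{n^2,T\}$ does not change (7). Since $\sum_{j\ge0}\min\{1,2^{-j}x\}\le C\log(1+x)$ for $x>0$,
$$V:=\sum_{k=K}^{T-1}\|\Delta e^F_k\|^2\le CB^2\Lambda=C\lambda\rho^2. \tag{13}$$

*Part 2: Removing the endpoints.* For a unit vector $v$, put $\xi_k=v^\top U^\top e_k^F$, so that $|\xi_k|\le\sqrt{n_f}B$. Let $\mathcal I=\{K,\dots,T-K-1\}$, and let $\mu$ be the mean of $\xi$ on $\mathcal I$.

The sum $\sum_{k<T}(\xi_k-\mu)^2$ is at least $\lambda$. The indices outside $\mathcal I$ contribute at most $8Kn_fB^2\le\lambda/2$. Therefore
$$\min_{\mu\in\mathbb R}\sum_{k\in\mathcal I}(\xi_k-\mu)^2\ge\lambda/2. \tag{14}$$
We have $\Delta e_k^H=\Theta U^\top e_k^F$. Applying (14) in the direction of each nonzero row of $\Theta$ gives $\frac\lambda2\|\Theta\|_F^2\le V$. By (13), $\|\Theta\|\le C\rho$.

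*Part 3: Averaging.* Since $\Lambda\ge\log(1+1/\tau)\ge1/(2\tau)$, we have $\rho\ge1/(2\tau)$. Thus, for small $\kappa_1$, the condition $m\le\kappa_1/\rho$ implies
$$m\le K,\qquad m\|\Theta\|\le\tfrac12,\qquad m\sqrt V\le\sqrt\lambda/5.$$
Let $\bar\xi_k=\frac1m\sum_{j<m}\xi_{k+j}$. Each difference $\xi_{k+j}-\xi_k$ is a sum of $j$ shifted increments, and each shifted increment has $\ell^2(\mathcal I)$ norm at most $\sqrt V$. Hence $\|\bar\xi-\xi\|_{\ell^2(\mathcal I)}\le m\sqrt V$. By (14), for every $\mu$,
$$\|\bar\xi-\mu\|_{\ell^2(\mathcal I)}\ge\sqrt{\lambda/2}-\sqrt\lambda/5\ge\sqrt\lambda/2.$$
Since $\mathcal I\subseteq\{0,\dots,T-m\}$, this gives $v^\top G_mv\ge\lambda/4$. ∎

### D. Proof of Theorem 3

*Part 1: Concentration at one window.* Fix $m$ and drop it from the subscripts of $P,Q,X^\circ$. The row and column sums of $P_m^0$ are at most one, and $mQ_m^0$ is a difference of two isometries. Thus
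$$\|P\|\le1,\qquad \|P\|_F^2\le T/m,\qquad \|Q\|\le2/m. \tag{15}$$
Let $\Omega=[\omega_0,\dots,\omega_T]$ and $\Gamma(M)=\Omega M\Omega^\top-\sigma^2\operatorname{tr}(M)I$. Expanding the definitions and using (8) gives
$$\hat G_m-G_m=U^\top\Omega PX^{\circ\top}+X^\circ P^\top\Omega^\top U+U^\top\Gamma(PP^\top)U,$$
$$\hat\Sigma_m-\Theta\hat G_m=(E\Omega Q-\Theta U^\top\Omega P)X^{\circ\top}+E\,\Gamma(QP^\top)U-\Theta U^\top\Gamma(PP^\top)U.$$

The Hanson–Wright inequality [17] states that, for a standard Gaussian vector $g$, a square matrix $M$ and $t\ge1$,
$$|g^\top Mg-\operatorname{tr}M|\le C(\|M\|_F\sqrt t+\|M\|t)$$
with probability at least $1-2e^{-t}$. Each entry of $\Gamma(M)/\sigma^2$ is such a centered quadratic form in one or two rows of $\Omega/\sigma$, with the same matrix norms. Also, for a deterministic matrix $M'$, each entry of $\Omega M'$ is a centered Gaussian with standard deviation at most $\sigma\|M'\|$.

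Put $R_m=G_m+\lambda I$. Then $\|X^{\circ\top}R_m^{-1/2}\|\le1$ and $\|R_m^{-1/2}\|\le\lambda^{-1/2}$. Define
$$\eta_m(t)=\sigma\sqrt{t/\lambda}+\sigma^2\big(\sqrt{tT/m}+t\big)/\lambda.$$
By (15) and a union bound over $O(n_f^2)$ entries, there is $C_2=C_2(n_f)\ge1$ such that, with probability at least $1-C_2e^{-t}$,
$$\|R_m^{-1/2}(\hat G_m-G_m)R_m^{-1/2}\|\le C_2\eta_m(t), \tag{16}$$
$$\|(\hat\Sigma_m-\Theta\hat G_m)R_m^{-1/2}\|\le C_2\sqrt\lambda\,(m^{-1}+\|\Theta\|)\,\eta_m(t). \tag{17}$$

*Part 2: The selected window.* Let $t_0=\log(2C_2T/\delta)$. With probability at least $1-\delta/2$, both (16) and (17) hold at $t=t_0$ for all powers of two $m\le T$. We work on this event.

By (9) with $C_1$ large, $C_2\eta_m(t_0)\le1/100$ for all $m$. Then (16) gives
$$|\hat\lambda_m-\lambda_m|\le(\lambda_m+\lambda)/100.$$
In particular, $\hat\lambda_1\in[0.98\lambda,1.02\lambda]$, and $\lambda_m\ge\lambda/4$ implies $\hat\lambda_m\ge\hat\lambda_1/5$.

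Consider any $m$ with $\hat\lambda_m\ge\hat\lambda_1/5$. This includes $m=1$. Then $\hat G_m\succeq\frac\lambda6I$, and (16) gives
$$0.99R_m\preceq\hat G_m+\lambda I\preceq7\hat G_m.$$
Hence $\|R_m^{1/2}\hat G_m^{-1}\|\le8/\sqrt\lambda$. Since $\hat\Theta_m-\Theta=(\hat\Sigma_m-\Theta\hat G_m)\hat G_m^{-1}$, every $t$ for which (17) holds gives
$$\|\hat\Theta_m-\Theta\|\le8C_2(m^{-1}+\|\Theta\|)\,\eta_m(t). \tag{18}$$
At $t=t_0$, this yields $m\|\hat\Theta_m-\Theta\|\le\frac14(1+m\|\Theta\|)$. There are two consequences.

- Every admissible $m$ has $m\|\Theta\|\le5/3$. So $\hat m\|\Theta\|\le C$, including in the default case $\hat m=1$.
- Every power of two $m\le\kappa_1/\rho$ is admissible. Indeed, Lemma 1 gives $\lambda_m\ge\lambda/4$, and then $m\|\hat\Theta_m\|\le\frac12+\frac38<1$.

Let $m_*$ be the largest power of two not exceeding $\max\{1,\kappa_1/\rho\}$. Then $\hat m\ge m_*$ and $1/m_*\le2\rho/\kappa_1$.

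*Part 3: The error at the selected window.* Let $t_1=\log(4C_2/\delta)$. Outside a further event of probability at most $\sum_{j\ge0}C_2e^{-t_1-j}\le\delta/2$, inequality (17) holds at $t=t_1+j$ for each $m=2^jm_*\le T$.

Write $\hat m=2^jm_*$. Since $\eta_{\hat m}(t_1+j)\le(1+j)\eta_{m_*}(t_1)$, inequality (18) gives
$$\|\hat W_{HF}-W_{HF}\|=\|\hat\Theta_{\hat m}-\Theta\|\le C\,\frac{1+j}{2^j}\,\frac{\eta_{m_*}(t_1)}{m_*}\le C\rho\,\eta_{m_*}(t_1).$$
Finally, (9) gives $\sigma^2t_1\le\lambda$, so
$$\eta_{m_*}(t_1)\le C\sigma\sqrt{t_1/\lambda}\,\big(1+\sigma\sqrt{T\rho/\lambda}\big).$$
As $t_1\le C\log(1/\delta)$, this proves (10). ∎

### E. Proof of Theorem 4

All constants in this proof are absolute. For a sequence $x=(x_k)_{k\ge0}$, let $\|x\|$ be its $\ell^2$ norm, and define the seminorm
$$[x]_T=\min_{\mu\in\mathbb R}\Big(\sum_{k<T}(x_k-\mu)^2\Big)^{1/2}\le\|x\|.$$
We repeatedly use the following consequence of Young's convolution inequality. If $0<w\le1$ and $x_{k+1}=(1-w)x_k+y_k$, then
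$$\|x\|\le|x_0|/\sqrt w+\|y\|/w. \tag{19}$$
Put $D=C_0\tau$, where $C_0$ is a large constant chosen below. Taking $\kappa_0\le1/C_0$ ensures $D\le T$.

*Part 1: Reduction to one weight.* Each network below has a leader with self-weight one and zero transient, and every robot has a directed path to the leader. So Assumption 1 holds and $\pi^\top e_0=0$. Any steady pattern is realized by $u=(I-W)s+c\mathbf 1$ and $z_0=s+e_0$.

Take $\mathcal V_F=\{1,2\}$ and $\mathcal V_H=\{1\}$. Robot 1 has $w_{12}=w$ and $w_{11}=1-w$, and no other robot listens to it. Thus $g_k=e_k^2$ does not depend on $w$. Set $e_0^1=g_0$, $v=\Delta g$ and $d=g-e^1$. Then
$$d_{k+1}=(1-w)d_k+v_k,\qquad d_0=0,\qquad \lambda=\tfrac12[d]_T^2. \tag{20}$$

Parts 2–5 construct the rest of the network, with $\|e_0\|_\infty\le1$. They also provide numbers $a\in[\kappa\rho,\frac14]$ and $N\ge\sqrt{2\tau}$ such that
$$[d]_T\ge N,\qquad \|d\|\le CN\qquad\text{for all }w\in[a,2a]. \tag{21}$$

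Assume this for now, and multiply $e_0$ by $B\sqrt{2\tau}/N\le B$. For all these $w$, we then have $\lambda\ge B^2\tau$ and $\|d\|\le CB\sqrt\tau$.

Compare $w=a$ with $w'=(1+\epsilon)a$, where $0<\epsilon\le1$. The difference $y$ of the two trajectories of robot 1 satisfies
$$y_{k+1}=(1-w')y_k+\epsilon a\,d_k,\qquad y_0=0,$$
where $d$ corresponds to $w=a$. By (19), $\|y\|\le\epsilon\|d\|$. The Kullback–Leibler divergence between the two infinite observation sequences is therefore
$$\mathrm{KL}=\frac{\|y\|^2}{2\sigma^2}\le\frac{C\epsilon^2B^2\tau}{\sigma^2}.$$
Choose $\epsilon=\kappa\min\{1,(\sigma/B)\sqrt{\log(1/\delta)/\tau}\}$, with $\kappa$ so small that $\mathrm{KL}\le\frac12\log(1/\delta)$.

By the Bretagnolle–Huber inequality [18, Theorem 2.2], every test errs with probability at least $\frac14e^{-\mathrm{KL}}$ under one of the two hypotheses. Here $\frac14e^{-\mathrm{KL}}\ge\frac14\sqrt\delta>\delta$. The two local topologies are at distance $\sqrt2\,\epsilon a$. Applying the inequality to the test that selects the topology nearer to $\check W$ proves (11).

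*Part 2: Construction for $\theta=0$.* Let $r=1-1/D$. Robots 2 and 3 listen to each other with weight $r$, and to the leader with weight $1-r$. Their initial transients are $1$ and $-1$. Then $g_k=(-r)^k$ and $r^k\le|v_k|\le2r^k$.

Take $a=\frac14$. By (19), $\|d\|\le8\sqrt D$. By (20), $[v]_{T-1}\le2[d]_T$. For large $C_0$,
$$[v]_{T-1}^2=\sum_{k<T-1}v_k^2-\frac{(g_{T-1}-g_0)^2}{T-1}\ge\kappa D.$$
So (21) holds with $N=\kappa\sqrt D$, which is at least $\sqrt{2\tau}$ when $C_0$ is large.

*Part 3: Construction for $\theta>0$.* The hidden robots will produce an oscillation that slows down in stages. Put
$$M=\min\{n-2,\lfloor\sqrt D\rfloor\},\qquad p=\frac{M^2}{4\pi^2D}\le\frac1{4\pi^2}.$$
By increasing $n_0$ and $C_0$, we may assume that $M$ exceeds any given absolute constant. Let $J\ge1$ be the largest integer with
$$4^{J-1}\le R:=\min\{(n-2)/M,\ T/D\}.$$
For $1\le l\le J$, define
$$\phi_l=\frac{2\pi}{2^{l-1}M},\qquad D_l=4^{l-1}D=\frac1{p\phi_l^2}\le T,\qquad \beta_l=p\phi_l=\sqrt{p/D_l}.$$

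Apart from robot 1 and the leader, the robots are the pairs $(x,l)$, where $x\in\mathbb Z/(2^{J-1}M)\mathbb Z$ and $1\le l\le J$. The total number of robots is $2^{J-1}MJ+2\le4^{J-1}M+2\le n$.

Their weights are the transition probabilities of the following chain. At each step, $x$ increases by one with probability $p$. Independently, the layer $l$ increases by one with probability $1/D_l$. Layer $J+1$ is identified with the leader. The self-weights are $(1-p)(1-1/D_l)\ge\frac12$.

Robot 2 is $(0,1)$. The initial transient at $(x,l)$ is $\varsigma_l\cos(\phi_lx)$, with signs $\varsigma_l=\pm1$ chosen below. Let $q_l(k)$ be the probability that the chain started at $(0,1)$ is in layer $l$ at time $k$. Independence of the two coordinates gives
$$g_k=\sum_{l=1}^J\varsigma_lg_k^{(l)},\qquad g^{(l)}_k=q_l(k)\operatorname{Re}\zeta_l^k,\qquad \zeta_l=1-p+pe^{\mathrm i\phi_l}.$$

*Part 4: The speed of robot 2.* We show that, for large $M$ and suitable signs,
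$$\kappa_2\sqrt{pJ}\le[v]_T\le\|v\|\le C\sqrt{pJ},\qquad |v_0|\le C\beta_1,\qquad \|\Delta v\|\le C\beta_1\sqrt p. \tag{22}$$
The constants here do not depend on $C_0$.

We have $1-|\zeta_l|^2=4p(1-p)\sin^2(\phi_l/2)$ and $|1-\zeta_l|=2p\sin(\phi_l/2)$. For large $M$, this gives
$$\frac1{2D_l}\le1-|\zeta_l|^2\le\frac1{D_l},\qquad \frac{\beta_l}2\le|1-\zeta_l|\le\beta_l.$$
Also $\Delta q_l=q_{l-1}/D_{l-1}-q_l/D_l$, where the first term is absent for $l=1$. Hence $|\Delta q_l|\le4/D_l$ and $|\Delta^2q_l|\le68/D_l^2$. Since $1/D_l=\beta_l\phi_l\le\beta_l$, the product rule for differences yields
$$|\Delta g^{(l)}_k|\le C\beta_le^{-k/(4D_l)},\qquad |\Delta^2g_k^{(l)}|\le C\beta_l^2e^{-k/(4D_l)}.$$
For every choice of signs, it follows that $|v_0|\le C\beta_1$ and
$$\|v\|^2\le C\sum_{l,l'}\beta_l\beta_{l'}\min\{D_l,D_{l'}\}=Cp\sum_{l,l'}2^{-|l-l'|}\le CpJ,$$
$$\|\Delta v\|\le C\sum_l\beta_l^2\sqrt{D_l}\le C\beta_1\sqrt p.$$

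For the lower bound in (22), let $\mathcal I_l$ be the set of integers in $[D_l/2,D_l)$. It has at least $D_l/3$ elements.

The entry time into layer $l$ has mean $\sum_{l'<l}D_{l'}\le D_l/3$. By Markov's inequality, it is at most $D_l/2$ with probability at least $\frac13$. Since $(1-1/D_l)^{D_l}\ge\frac14$, we get $q_l(k)\ge\frac1{12}$ and $|\zeta_l|^k\ge\frac12$ on $\mathcal I_l$.

Let $\vartheta_l=\arg\zeta_l$, so that $\sin\vartheta_l\ge\beta_l/2$. For any phase $\psi$ and large $M$, summing a geometric series gives
$$\sum_{k\in\mathcal I_l}\cos^2(k\vartheta_l+\psi)\ge\frac{|\mathcal I_l|}2-\frac1{2\sin\vartheta_l}\ge\Big(\frac16-\phi_l\Big)D_l\ge\frac{D_l}8.$$
Now write
$$\Delta g^{(l)}_k=q_l(k)\operatorname{Re}\big[(\zeta_l-1)\zeta_l^k\big]+\Delta q_l(k)\operatorname{Re}\zeta_l^{k+1}.$$
In $\ell^2(\mathcal I_l)$, the first term has norm at least $\frac{\beta_l}{48}\sqrt{D_l/8}=\frac1{48}\sqrt{p/8}$. The second has norm at most $4/\sqrt{D_l}=4\phi_l\sqrt p$. Thus $\sum_{k<T}|\Delta g_k^{(l)}|^2\ge\kappa p$ for large $M$.

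Averaging over independent uniform signs cancels the cross terms in $\sum_{k<T}v_k^2$. So some choice of signs gives $\sum_{k<T}v_k^2\ge\kappa pJ$. Centering subtracts
$$(g_T-g_0)^2/T\le4/D=4p\phi_1^2,$$
which is at most half of this lower bound for large $M$. This proves (22).

*Part 5: Choice of the weight.* For a constant $K\ge1$, put
$$a=\min\{\tfrac14,\ K\beta_1\sqrt J\},\qquad N=\frac{\kappa_2\sqrt{pJ}}{4a}.$$
If $C_0\ge16K^2$, then $K\beta_1\le\frac14$, and so $a\ge K\beta_1$.

Let $w\in[a,2a]$. By (20), $\Delta d_{k+1}=(1-w)\Delta d_k+\Delta v_k$ and $\Delta d_0=v_0$. Using (19), (22) and $\beta_1\le p$, we obtain
$$\|\Delta d\|\le\frac{C\beta_1}{\sqrt{K\beta_1}}+\frac{C\sqrt p}{K}\le C\sqrt{p/K}.$$
Fix $K$ so large that the right side is at most $\kappa_2\sqrt p/2$. Since $wd=v-\Delta d$,
$$[d]_T\ge\frac{[v]_T-\|\Delta d\|}{2a}\ge N,\qquad \|d\|\le\frac{\|v\|}{a}\le CN.$$
Moreover, $N\ge\kappa_2\sqrt D/(4K)$. Now fix $C_0$ so large that $N\ge\sqrt{2\tau}$. This establishes (21).

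It remains to show that $a\ge\kappa\rho$. Since $\beta_1^2J=pJ/(C_0\tau)$, it suffices to prove $pJ\ge\kappa\Lambda$. There are two cases.

- If $M=n-2$, then $p\ge\kappa n^2/\tau\ge\kappa\Lambda$.
- Otherwise $M=\lfloor\sqrt D\rfloor$, so $p\ge\kappa$ and $\min\{n^2,T\}/\tau\le CR^2$. Since $R<4^J$, we get $\Lambda\le CJ\le CpJ$.

This completes the construction required in Part 1. ∎
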